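# Newton Extremum Seeking Has Sharp Lag Limits on Strictly Convex Scalar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** McNamee, Krstić and Nili Ahmadabadi proved that Newton-based extremum seeking control (NESC) is semiglobally practically stable on every twice differentiable, strictly convex scalar map with a minimizer. Their gain, dither amplitude and Riccati bandwidth $\omega_l$ are arbitrary, and only the dither rate must be large. We study how much lag this theorem tolerates when the dither is added after the lag.

With a first-order lag of bandwidth $c$ on the parameter update, the theorem holds if and only if $\omega_l\le c$, at each gain and amplitude. For $\omega_l>c$, the average system has unbounded oscillations on maps as simple as $\sqrt{1+\theta^2}$, although it is locally exponentially stable. With the same lag on the gradient estimate, the theorem holds for all gains if and only if $\omega_l\le2c$. With lags of total relative degree two or more, every tuning is locally unstable on some monomial $\theta^{2n}$.

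## I. Introduction

Extremum seeking control (ESC) minimizes an unknown map $J$ by perturbing its input and demodulating its output. Gradient-based ESC (GESC) follows the estimated gradient. NESC also multiplies it by an estimate of the inverse Hessian, which Ghaffari, Krstić and Nešić [2] generate with a Riccati filter. Implemented loops usually contain lags as well, from actuators or smoothing filters.

For NESC with filters, [2] proves local stability, and so does [3] for quadratic maps with delays. The semiglobal framework of [4] separates time scales, so its gains depend on the map and on the initial conditions. The semiglobal scheme of [5] needs an invertible Hessian. Reference [6] transfers global stability from a model-based algorithm to its model-free version at small dither amplitude, provided the former has been established.

The closest result is [1]. For the loop without lag, it proves that NESC is semiglobally practically uniformly asymptotically stable (sGPUAS) on all twice differentiable, strictly convex scalar maps with a minimizer, at any fixed tuning. The proof rests on the positivity of the averaged Hessian estimate. That estimate can nevertheless be arbitrarily small, and where it is small the Riccati filter raises the loop gain exponentially. This work shows when a lag turns that growth into instability.

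Our two Lyapunov functions come from optimization. The first is that of Wibisono, Wilson and Jordan [7, Eq. (2.8)], whose "ideal scaling" condition is enforced here by $\omega_l\le c$. The second is a mechanical energy of the kind used for continuous-time Adam in [8]. One of our counterexamples is nearly piecewise quadratic, like the discrete-time heavy-ball example of [9].

*Main Contribution:* We construct counterexamples that match these sufficient conditions. The largest admissible ratio of Riccati bandwidth to lag bandwidth is exactly 1 for a first-order update lag, at every gain. It is exactly 2 for a first-order gradient lag, when all gains are allowed. No tuning covers all maps once the relative degree reaches two.

## II. A First-Order Lag is Harmless in Gradient ESC

Let $\hat\theta$ be the parameter estimate and $a,\omega>0$ the dither amplitude and rate. As in [1], the output and the derivative estimates are

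$$
y=J(\hat\theta+a\sin\omega t),\qquad \hat G=\frac2a\sin(\omega t)\,y,\qquad \hat H=-\frac{8}{a^2}\cos(2\omega t)\,y. \tag{1}
$$

Write $G(\theta)$ and $H(\theta)$ for the averages of $\hat G$ and $\hat H$ over one period, with $\hat\theta=\theta$ frozen.

Inserting the lag $c/(s+c)$ into the GESC law $\dot{\hat\theta}=-k\hat G$ gives the average system

$$
\ddot\theta+c\dot\theta+ck\,G(\theta)=0 .
$$

For the maps considered here, $G$ is strictly increasing and has a zero (Proposition 4). This is therefore a damped oscillator in a convex well, which is globally asymptotically stable for all $k,c>0$. The first-order limits found below are caused by the Riccati filter.

## III. Newton ESC with Lags and Its Average

Let $F_u$ and $F_g$ be stable, proper, rational transfer functions with unit DC gain, given by minimal realizations. The NESC with lags is

$$
\dot p=-k\,\hat\Gamma\,F_g[\hat G],\qquad \hat\theta=F_u[p],\qquad \dot{\hat\Gamma}=\omega_l\hat\Gamma\,(1-\hat\Gamma\hat H), \tag{2}
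$$

with $k,\omega_l>0$, on the domain $\hat\Gamma>0$. The system of [1] is the case $F_u=F_g=1$. Since $\hat\Gamma$ varies in time, the position of a lag matters.

For an **update lag**, $F_u=c/(s+c)$ and $F_g=1$. The average system is

$$
\dot p=-k\Gamma G(\theta),\qquad \dot\theta=c\,(p-\theta),\qquad \dot\Gamma=\omega_l\Gamma\,(1-\Gamma H(\theta)). \tag{3}
$$

The filtered Newton law of [3] has this form when its delay is zero. So does a first-order actuator whose dither command is precompensated to produce $a\sin\omega t$ at the map.

For a **gradient lag**, $F_u=1$ and $F_g=c/(s+c)$. The average system is

$$
\dot\theta=-k\Gamma g,\qquad \dot g=c\,(G(\theta)-g),\qquad \dot\Gamma=\omega_l\Gamma\,(1-\Gamma H(\theta)). \tag{4}
$$

In both cases we write $\rho=\omega_l/c$.

The average of (2) has a single equilibrium, at which $G(\theta_*)=0$ and $\Gamma=1/H(\theta_*)$. Stability always refers to this point, with $\ln\Gamma$ as a coordinate, as in [1]. Write $F_uF_g=\nu/d$, where $d$ is the product of the two monic denominators. Because $G(\theta_*)=0$, the linearization is block triangular, with characteristic polynomial

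$$
(s+\omega_l)\bigl(s\,d(s)+K\nu(s)\bigr),\qquad K=k\,\frac{G'(\theta_*)}{H(\theta_*)}>0. \tag{5}
$$

For (3) and (4), the second factor is $s^2+cs+cK$. Both systems are thus locally exponentially stable for every $\rho$, and a local analysis cannot detect their thresholds.

## IV. Problem Formulation and Assumptions

The first assumption describes the maps of [1], which we call *admissible*.

**Assumption 1.** The map $J:\mathbb R\to\mathbb R$ is twice differentiable, is strictly convex, and has a minimizer.

The second describes the maps on which we prove divergence.

**Assumption 2.** The slope $J'$ is bounded, and $\theta J''(\theta)\to0$ as $|\theta|\to\infty$.

The definition of sGPUAS is recalled in Appendix I. Its only adjustable parameter is $\omega$.

**Theorem 1 (Update lag).** *Consider (2) with an update lag and any $a,k,c,\omega_l>0$.*

*(a) If $\omega_l\le c$, the NESC is sGPUAS on every admissible map.*

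*(b) If $\omega_l>c$, the NESC is sGPUAS on no admissible map that satisfies Assumption 2. For each such map there are $r_0,m>0$ and $\mu>1$ with the following property. Every solution of (3) with*

$$
p(0)=\theta(0),\qquad r:=|\theta(0)-\theta_*|\ge r_0,\qquad 0<\Gamma(0)\le r/m
$$

*has unbounded $\theta$, crosses $\theta=\theta_*$ infinitely often, and satisfies $|p-\theta_*|\ge\mu^nr$ at the $n$th crossing. For the solution of (2) from the same state, $\sup_t|\hat\theta(t)|\to\infty$ as $\omega\to\infty$.*

*(c) If $\omega_l>c$ and $k\le c$, there is $\varepsilon>0$ such that (b) holds for $J=\sqrt{\varepsilon^2+\theta^2}$ with $m=1/8$ and $r_0=Ca$. The constant $C$ depends only on $\rho$.*

Part (c) shows that a small gain gives no protection when the map is unknown. However small $k$ is, some map produces divergence from an initial error of $C$ dither amplitudes.

**Theorem 2 (Gradient lag).** *Consider (2) with a gradient lag and any $a,c,\omega_l>0$.*

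*(a) If $\omega_l\le2c$, the NESC is sGPUAS on every admissible map for every $k>0$.*

*(b) If $\omega_l>2c$ and $k/c\ge 2\rho e^{4\rho}/(\rho-2)$, there is a smooth, even, strongly convex map with bounded $J''$ on which the NESC is not sGPUAS. On this map, (4) has solutions that swing across a fixed interval forever.*

**Theorem 3 (Higher-order lags).** *Suppose $F_uF_g$ has relative degree at least two, and let $k>0$. For all sufficiently large $n$, and all $a,\omega_l>0$, the average equilibrium on $J=\theta^{2n}$ is linearly unstable and the NESC is not sGPUAS.*

## V. Motivating Example

The maps $\sqrt{1+\theta^2}$, $\ln\cosh\theta$ and $(1+\theta^4)^{1/4}$ satisfy both assumptions. The last has zero Hessian at its minimizer. The following heuristic explains why their threshold is $\rho=1$. It is not used in the proofs.

Start (3) at rest, at a large distance $r$ from the minimizer, with $k$ and $\Gamma$ small. There $G$ is nearly constant and $H$ is nearly zero. Hence $\Gamma$ and the displacement of $p$ both grow like $e^{\omega_lt}$. The lag transmits such a signal with gain $F_u(\omega_l)=1/(1+\rho)$. By the time $\theta$ has traveled $r$, the command $p$ has traveled about $(1+\rho)r$.

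As $\theta$ passes the minimizer, the curvature there collapses $\Gamma$ and nearly freezes $p$. The estimate then settles at distance about $\rho r$ on the other side, and the process repeats. Each swing multiplies the error by about $\rho$. Lowering $k$ only lengthens the pauses between swings.

## VI. Main Results

### A. Averaged Derivative Estimates

The following facts are known. The sign properties and the existence of $\theta_*$ are Propositions 2–4 of [1].

**Proposition 4.** *For an admissible map, $G$ and $H$ are continuously differentiable, and*

$$
G(\theta)=\frac2\pi\int_{-1}^1(1-w^2)^{1/2}J'(\theta+aw)\,dw,\qquad
H(\theta)=\frac{8}{3\pi}\int_{-1}^1(1-w^2)^{3/2}J''(\theta+aw)\,dw. \tag{6}
$$

*Both kernels have integral one. Moreover $G'>0$, $H>0$, and $G$ has a unique zero $\theta_*$.*

*Proof.* Continuous differentiability follows from (1), since $J\in C^1$. The function $J'$ is monotone and everywhere differentiable, hence locally absolutely continuous. Integrating the averages of (1) by parts, once for $G$ and twice for $H$, gives

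$$
G=\frac1\pi\int_0^{2\pi}\cos^2\!\phi\;J'(\theta+a\sin\phi)\,d\phi,\qquad
H=\frac4{3\pi}\int_0^{2\pi}\cos^4\!\phi\;J''(\theta+a\sin\phi)\,d\phi .
$$

Setting $w=\sin\phi$ yields (6), and $G'$ is given by the first formula with $J''$ in place of $J'$. Strict convexity means that $J''\ge0$ has a positive integral on every interval, so $G'>0$ and $H>0$. Finally, $G$ is negative at distance $a$ to the left of the minimizer and positive at distance $a$ to its right. ∎

From now on we translate coordinates so that $\theta_*=0$, and set $U(\theta)=\int_0^\theta G$. Then $U$ is radially unbounded, and

$$
0<U(\theta)<\theta\,G(\theta)\qquad\text{for }\theta\ne0. \tag{7}
$$

### B. Practical Stability up to the Thresholds

*Proof of Theorems 1(a) and 2(a).* In both average systems,

$$
\frac{d}{dt}\Gamma^{-1}=\omega_l\bigl(H(\theta)-\Gamma^{-1}\bigr). \tag{8}
$$

Since $H>0$, the state $\Gamma$ stays in a compact subset of $(0,\infty)$ whenever $\theta$ is bounded.

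For (3), let $V=\frac12p^2+\frac kc\Gamma U(\theta)$. Then

$$
\dot V=-k\Gamma\,(\theta G-\rho U)-k\rho\,\Gamma^2HU .
$$

If $\rho\le1$, (7) gives $\dot V\le0$, with equality only at $\theta=0$. Hence $p$ is bounded, and so is its filtered version $\theta$. By LaSalle's principle, each solution approaches a compact invariant set on which $\theta=0$. On that set $p=0$, and (8) forces $\Gamma^{-1}=H(0)$.

For (4), let $E=U(\theta)+\frac{k}{2c}\Gamma g^2$. Then

$$
\dot E=\tfrac k2\,\Gamma g^2\,(\rho-2-\rho\,\Gamma H). \tag{9}
$$

If $\rho\le2$, then $\dot E\le0$, with equality only at $g=0$. Hence $\theta$ is bounded, and so is $g$. On a compact invariant set with $g=0$ we have $G(\theta)=0$, so $\theta=0$ and $\Gamma^{-1}=H(0)$.

In both cases the equilibrium attracts every solution, and it is locally stable by (5). Lemma 7 in Appendix II gives sGPUAS. ∎

### C. Divergence with an Update Lag

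The next proposition treats one swing in normalized variables. It shows that the swing amplifies the error, and that the return to the minimizer lowers $\Gamma$ enough for the argument to be repeated. No upper bound on $h$ near the minimizer is needed, which is what makes Theorem 1(c) uniform in the gain.

**Proposition 5.** *For $\rho>1$ and $\zeta>0$, there are $\eta\in(0,\frac14)$ and $\mu>1$ with the following property. Let $\varphi,h\in C^1[0,1]$ satisfy*

$$
0\le\varphi\le1,\quad h\ge0\quad\text{on }[0,1],\qquad\qquad \varphi\ge1-\eta,\quad h\le\eta\quad\text{on }[\eta,1].
$$

*Consider*

$$
\dot x=q-x,\qquad \dot q=-\varphi(x)/z,\qquad \dot z=\rho\,(h(x)-z), \tag{10}
$$

*with $0\le x(0)\le1$, $q(0)=1$ and $z(0)\ge\zeta$. Then the first time $T>0$ at which $x=0$ is finite, $\max_{[0,T]}x\ge\eta$, and*

$$
q(T)\le-\mu,\qquad z(T)\,|q(T)|\ge\frac14\int_0^\eta h(x)\,dx. \tag{11}
$$

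*Proof.* Define

$$
M_0=\frac{e^\rho}{\zeta},\qquad M=M_0+8\rho,\qquad \delta=\frac{1-e^{-1/(2M)}}{16},\qquad \mu=\min\Bigl\{2,\sqrt{1+(\rho-1)\delta}\Bigr\}.
$$

Every smallness requirement on $\eta$ below depends only on $\rho$ and $\zeta$. Write $f=\varphi(x)/z$. On $[0,T)$, $q$ is nonincreasing, $x\le1$, and $z\ge\zeta e^{-\rho t}$. In particular, $f\le M_0$ for $t\le1$.

*Step 1: leaving $[0,\eta]$ and coming back.* While $x\le\eta$ and $t\le2\eta$, we have $\dot x\ge1-2M\eta-\eta>\frac12$. The first time $t_1\ge0$ with $x\ge\eta$ therefore satisfies

$$
t_1\le2\eta,\qquad q(t_1)\ge1-2M\eta>\tfrac12,
$$

and $x>\eta$ immediately afterward. Let $t_2$ be the next time at which $x=\eta$.

Put $\Phi(t)=e^{\rho(t-t_1)}/z(t_1)$, so that $\Phi(t_1)\le M_0$. On $[t_1,t_2)$ we have $0\le h\le\eta$, hence $1/\Phi\le z\le1/\Phi+\eta$ and

$$
\frac{(1-\eta)\,\Phi}{1+\eta\Phi}\le f\le\Phi. \tag{12}
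$$

The lower bound is positive and increasing. If $t_2$ were infinite, $q$ and then $x$ would tend to $-\infty$, which is impossible. Thus $t_2<\infty$, and $\dot x(t_2)\le0$ gives $q(t_2)\le\eta$.

*Step 2: amplification.* We claim that $q(t_2)\le-\mu$. Since $\mu\le2$, we may assume $q(t_2)>-2$. Then $|q|\le2$ on $[t_1,t_2]$ and $\int_{t_1}^{t_2}f\le3$.

For small $\eta$, (12) gives $f\ge\Phi/2$ as long as $\Phi\le M$. If $\Phi$ reached $M$ by time $t_2$, we would have $\int_{t_1}^{t_2}f\ge(M-M_0)/(2\rho)=4$. It follows that, on $[t_1,t_2]$,

$$
\Phi\le M,\qquad \int_{t_1}^{t_2}\Phi\,dt\le M,\qquad 0\le\Phi-f\le\eta(1+M)\Phi. \tag{13}
$$

The function $W=\frac12q^2+x\Phi$ satisfies

$$
\dot W=(\rho-1)\,x\Phi+q\,(\Phi-f). \tag{14}
$$

To bound the first term, consider the part of $[t_1,t_2]$ on which $q$ falls from $\frac12$ to $\frac14$. Because $f\le M$ on $[0,t_2]$, this part lies in $t\ge1/(2M)$. There

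$$
x(t)\ge\int_0^te^{t'-t}q(t')\,dt'\ge\tfrac14\bigl(1-e^{-1/(2M)}\bigr)=4\delta .
$$

The integral of $f$ over this part is $\frac14$, and $\Phi\ge f$, so $\int_{t_1}^{t_2}x\Phi\ge\delta$.

Now integrate (14), using (13) and the bounds $W(t_1)\ge\frac12-2M\eta$ and $W(t_2)\le\frac12q(t_2)^2+M\eta$. For small $\eta$,

$$
q(t_2)^2\ge1+2(\rho-1)\delta-\bigl(6M+4M(1+M)\bigr)\eta\ge\mu^2 .
$$

Since $q(t_2)\le\eta<1$, the claim follows.

*Step 3: the return.* After $t_2$ we have $q\le-\mu$ and $\dot x\le-1$. Hence $T\le t_2+\eta$ and $q(T)\le-\mu$. On $[t_2,T]$ we also have $|\dot x|=x+|q|\le2|q(T)|$. Therefore

$$
z(T)\ge\rho e^{-\rho\eta}\int_{t_2}^Th(x(t))\,dt\ge\frac{\rho e^{-\rho\eta}}{2|q(T)|}\int_0^\eta h(x)\,dx .
$$

Taking $\rho\eta\le\ln2$ gives (11). ∎

*Proof of Theorem 1(b).* For $\sigma=\pm1$, let $L_\sigma=\lim_{\phi\to\infty}|J'(\sigma\phi)|\in(0,\infty)$. Choose $m,\zeta>0$ so that, for both signs,

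$$
m\le\frac14\int_0^{2a}H(\sigma\phi)\,d\phi,\qquad \zeta\le\frac{cm}{kL_\sigma}. \tag{15}
$$

Take $\eta$ and $\mu$ from Proposition 5. By (6) and Assumption 2, there is $R\ge2a$ such that, for both signs,

$$
|G(\sigma\phi)|\ge(1-\eta)L_\sigma,\qquad \phi\,H(\sigma\phi)\le\frac{\eta^2kL_\sigma}{c}\qquad\text{for }\phi\ge R. \tag{16}
$$

Set $r_0=R/\eta$. Consider any state of (3) for which, with some sign $\sigma$,

$$
p=\sigma r,\qquad r\ge r_0,\qquad 0\le\sigma\theta\le r,\qquad \Gamma\le r/m. \tag{17}
$$

The initial states in the theorem have this form. Keep $r$ fixed, use $ct$ as the time variable, and define

$$
x=\frac{\sigma\theta}{r},\quad q=\frac{\sigma p}{r},\quad z=\frac{cr}{kL_\sigma\Gamma},\quad
\varphi(x)=\frac{\sigma G(\sigma rx)}{L_\sigma},\quad h(x)=\frac{cr\,H(\sigma rx)}{kL_\sigma}.
$$

Then (3) becomes (10). The bounds on $\varphi$ and $h$ follow from (6) and (16), and $z(0)\ge\zeta$ follows from (15) and (17).

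By Proposition 5, the solution attains $|\theta|\ge\eta r$ and then reaches $\theta=0$ with $p=-\sigma r'$, where $r'\ge\mu r$. The second inequality in (11) reads

$$
\frac{r'}{\Gamma}\ge\frac14\int_0^{\eta r}H(\sigma\phi)\,d\phi\ge m .
$$

The new state thus satisfies (17) with $(-\sigma,r')$ in place of $(\sigma,r)$. By induction, $|p|\ge\mu^nr$ at the $n$th crossing, and $|\theta|$ reaches $\eta\mu^nr$ during the following swing.

Each of these values is reached in finite time. By Lemma 6 in Appendix II, $\sup_t|\hat\theta(t)|\to\infty$ as $\omega\to\infty$. This violates the boundedness requirement of sGPUAS. ∎

*Proof of Theorem 1(c).* Let $J=\sqrt{\varepsilon^2+\theta^2}$ with $\varepsilon\le a$. Then $\theta_*=0$ and $L_\sigma=1$. Since $J'$ is odd and increasing, (6) gives

$$
\int_0^{2a}H\ge J'(a)\ge1/\sqrt2 .
$$

As $k\le c$, (15) holds with $m=\zeta=\frac18$, so $\eta$ depends only on $\rho$. For $\phi\ge2a$,

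$$
G(\phi)\ge J'(a)\ge1-\frac{\varepsilon^2}{2a^2},\qquad
\phi H(\phi)\le\frac{\phi\,\varepsilon^2}{(\phi-a)^3}\le\frac{2\varepsilon^2}{a^2}.
$$

With $\varepsilon=a\eta\sqrt{k/(2c)}$, (16) holds for $R=2a$. Hence $C=2/\eta$ suffices. ∎

### D. Sustained Oscillation with a Gradient Lag

When $\rho>2$, (9) shows that the energy grows wherever $\Gamma H$ is small. We build a shallow quadratic well with steep walls. The solution gains energy while crossing the well, and each contact with a wall makes $\Gamma$ small again.

*Proof of Theorem 2(b).* Put

$$
\kappa=k/c,\qquad b=e^{-4\rho},\qquad \gamma=\tfrac12\sqrt{\pi(\rho-2)\,b^{3/2}} .
$$

The hypothesis on $k$ gives $\kappa>1$ and $\rho/(\kappa b)\le(\rho-2)/2$. Choose $\tau\in(0,\frac14]$ so small that

$$
e^{-4\rho\tau}>\tfrac12,\qquad 4\tau\Bigl(\frac1\gamma+\frac{8\kappa}{b}+1\Bigr)<1. \tag{18}
$$

Set $\Lambda=\kappa/\tau$, $\alpha=\tau^2/25$ and $A=a/\alpha$. Let $J$ be smooth and even, with $1\le J''\le\Lambda$ and

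$$
J''=1\ \text{ for }|\theta|\le A+a,\qquad J''=\Lambda\ \text{ for }|\theta|\ge A+2a .
$$

With time $ct$ and variables $x=\theta/A$, $u=-g/A$ and $z=1/(\kappa\Gamma)$, system (4) becomes

$$
\dot x=u/z,\qquad \dot u=-\varphi(x)-u,\qquad \dot z=\rho\,(h(x)-z).
$$

Here $\varphi(x)=G(Ax)/A$ is odd, and $h(x)=H(Ax)/\kappa$ is even with $0<h\le1/\tau$. By (6):

- for $|x|\le1$, we have $\varphi=x$ and $h=1/\kappa$;
- for $x\ge1$, we have $1\le\varphi\le1+\Lambda(x-1)$;
- for $x\ge1+3\alpha$, we have $h=1/\tau$.

Define the sections

$$
\Sigma^-=\{x=-1,\ u\ge0,\ z\ge1\},\qquad \Sigma^+=\{x=1,\ u\le0,\ z\ge1\}.
$$

We show that every solution from $\Sigma^-$ reaches $x=1$ with $u<0$ and $z>1$. The mirror statement for $\Sigma^+$ then follows by symmetry.

*Step 1: crossing the well.* We have $u>0$ for small $t>0$, since $\dot u(0)=1$ if $u(0)=0$. Let $t_1$ be the first positive time at which $u=0$ or $x=1$. Until then, $z$ decreases toward $1/\kappa<1$, and $v=e^{t/2}u$ solves

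$$
\ddot v+\bigl(1/z-\tfrac14\bigr)v=0 .
$$

Once $z\le1$, Sturm comparison forces a zero of $v$ within time $2\pi/\sqrt3<4$. Hence $t_1$ is finite, and $\dot z\ge-\rho z$ gives $z\ge b$ on $[0,t_1]$.

On this interval, the energy $\mathcal E=x^2/2+u^2/(2z)$ satisfies $\mathcal E(0)\ge\frac12$ and

$$
\dot{\mathcal E}=\frac{u^2}{2z}\Bigl(\rho-2-\frac{\rho}{\kappa z}\Bigr)\ge\frac{\rho-2}{4}\,u\,\dot x .
$$

Thus $u^2\ge b(1-x^2)$ and $\mathcal E(t_1)>\frac12$. The latter excludes $u(t_1)=0$, so $x(t_1)=1$. Integration gives

$$
\frac{u(t_1)^2}{2z(t_1)}\ge\frac{\rho-2}{4}\int_{-1}^1\sqrt{b(1-x^2)}\,dx=\frac{\pi(\rho-2)\sqrt b}{8}.
$$

Therefore $u_1:=u(t_1)\ge\gamma$.

*Step 2: rebound from the wall.* While $x\ge1$, we have $\dot u\le-1-u$. So $u$ changes sign exactly once, at a time $t_*$, and $|u(t)|\ge1-e^{-|t-t_*|}$. Since $z$ is bounded above, $x$ returns to $1$ at a finite time $t_2$, with $u(t_2)<0$.

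We claim that any interval $I\subset[t_1,t_2]$ on which $z\le2$ has length at most $4\tau$. During a subinterval of length $\tau$ on one side of $t_*$, $x$ moves by at least

$$
\frac12\int_0^\tau(1-e^{-t})\,dt\ge\frac{\tau^2}{8}>3\alpha .
$$

Hence the solution spends at most $2\tau$ of $I$ in the layer $1\le x\le1+3\alpha$. The rest of $I$ is a single interval, on which $\dot z\ge\rho(1/\tau-2)\ge1/\tau$. Its length is therefore at most $2\tau$, which proves the claim.

Suppose $z<2$ on all of $[t_1,t_2]$. Then $t_2-t_1\le4\tau$, and $z\ge b/2$ by (18). This gives $x-1\le8u_1\tau/b$ and $\varphi\le1+8\kappa u_1/b$. Consequently

$$
u_1=\int_{t_1}^{t_*}(\varphi+u)\,dt\le4\tau\Bigl(1+\frac{8\kappa u_1}{b}+u_1\Bigr),
$$

which contradicts (18) because $u_1\ge\gamma$. So $z\ge2$ at some time in $[t_1,t_2]$. By the claim, the last such time is within $4\tau$ of $t_2$, and $z(t_2)\ge2e^{-4\rho\tau}>1$.

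Average solutions starting on either section therefore alternate between the two sections forever.

*Step 3: the original system.* Suppose (2) were sGPUAS. In Definition 1, let $\mathcal V$ contain a point of $\Sigma^-$, and let $\mathcal B$ be disjoint from $\{|x|=1\}$. With the resulting $\mathcal W$, the set $\mathcal K=(\Sigma^-\cup\Sigma^+)\cap\overline{\mathcal W}$ is compact.

Every average solution from $\mathcal K$ crosses the opposite section transversally, at a point of its relative interior. By Lemma 6 and a finite cover of $\mathcal K$, for all large $\omega$ every solution of (2) that starts in $\mathcal K$, at any time, also meets the opposite section.

The solution from the chosen point remains in $\mathcal W$, so each such meeting occurs in $\mathcal K$ and the argument repeats. Its speed is bounded, so it visits $|x|=1$ at arbitrarily late times. This contradicts practical convergence to $\mathcal B$. ∎

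### E. Local Instability with Higher-Order Lags

For a model-based Newton law with $J''>0$, the loop gain $K$ in (5) equals $k$. For NESC, the two kernels in (6) differ, and flat minima make $K$ arbitrarily large.

*Proof of Theorem 3.* For $J=\theta^{2n}$ we have $\theta_*=0$. In terms of the beta function, (6) gives, for every $a$,

$$
\frac{G'(0)}{H(0)}=\frac34\cdot\frac{B(n-\frac12,\frac32)}{B(n-\frac12,\frac52)}=\frac{n+1}{2}.
$$

Thus $K=k(n+1)/2$. Let $\beta\ne0$ be the leading coefficient of $\nu$, and let $\ell=1+\deg d-\deg\nu\ge3$. Substitute $s=K^{1/\ell}\lambda$ in $s\,d(s)+K\nu(s)$ and normalize the leading coefficient to one. As $n\to\infty$, this polynomial converges to $\lambda^{\deg\nu}(\lambda^\ell+\beta)$.

The nonzero roots of the limit are spaced by the angle $2\pi/\ell<\pi$, so one has positive real part. By continuity of roots, (5) has a root with positive real part for all large $n$.

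The average equilibrium is then unstable. Hence there is a closed ball $\mathcal B$ around it that is left by average solutions starting arbitrarily close to it. By Lemma 6, the stability requirement in Definition 1 fails for every $\mathcal Q$. ∎

For example, two first-order lags with bandwidths $c_1$ and $c_2$ give the polynomial $s(s+c_1)(s+c_2)+Kc_1c_2$. The NESC is then unstable on $\theta^{2n}$ as soon as $k(n+1)>2(c_1+c_2)$.

## VII. Conclusions

The stability theorem of [1] survives a first-order update lag exactly when the Riccati filter is no faster than the lag. Beyond that point, no choice of gain or dither amplitude restores it. For a first-order gradient lag, the theorem holds for all gains exactly when the Riccati filter is at most twice as fast as the lag. With relative degree two or more, it fails for every tuning.

The gradient-lag counterexample uses a large gain, and we have not determined the threshold for that architecture at a fixed small gain. Loops with a separate low-pass filter on the Hessian estimate, as in [2], are not covered.

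## Appendix I. Practical Stability

Let $\xi$ be the deviation of the state of (2) from the average equilibrium, with $\ln\hat\Gamma$ in place of $\hat\Gamma$. Then $\dot\xi=X(\omega t,\xi)$ on a Euclidean space. The field $X$ is continuous, periodic in its first argument, and locally Lipschitz in $\xi$ uniformly in time. We use the same stability notion as [1] and [5].

**Definition 1.** The origin is *sGPUAS* if, for all bounded neighborhoods $\mathcal B,\mathcal V$ of the origin, there are bounded neighborhoods $\mathcal Q,\mathcal W$ and a rate $\omega^*$ with the following property. For each $\omega>\omega^*$ there is a time $T$ such that, for every initial time $t_0$:

1. (Boundedness) Solutions starting in $\mathcal V$ remain in $\mathcal W$.
2. (Stability) Solutions starting in $\mathcal Q$ remain in $\mathcal B$.
3. (Practical convergence) Solutions starting in $\mathcal V$ lie in $\mathcal B$ for all $t\ge t_0+T$.

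## Appendix II. Averaging Lemmas

Both lemmas hold for any field $X$ with the properties listed in Appendix I. The first combines finite-time averaging with continuous dependence on initial conditions.

**Lemma 6** ([10, Ch. 2]). *Let $\bar\xi$ solve the average system on $[0,T]$, and let $\epsilon>0$. There are $\epsilon'>0$ and $\omega^*$ such that, for every $t_0$ and every $\omega>\omega^*$, a solution with $|\xi(t_0)-\bar\xi(0)|<\epsilon'$ exists on $[t_0,t_0+T]$ and satisfies $|\xi(t_0+t)-\bar\xi(t)|<\epsilon$ for $0\le t\le T$.*

**Lemma 7** ([11]). *If the origin is globally asymptotically stable for the average system, then it is sGPUAS for $\dot\xi=X(\omega t,\xi)$.*
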